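\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\true}{\mathbf{s}}
\newcommand{\wm}{w^{\mathrm{main}}}

\begin{document}
\title{The Complexity of Complete Learning in Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning dynamics of Wu and Amin (2019), in which travelers play the Wardrop equilibrium of a public Bayesian belief and only used edges are observed. Learning is complete if the loads converge almost surely to the equilibrium of the true state. We show that the known sufficient conditions for complete learning cannot be extended to a checkable characterization. For affine costs with known slopes and independent Gaussian noise, \emph{complete learning is undecidable}, and in fact $\Pi^0_2$-complete. Hardness holds on one series-parallel network with twelve routes and a fixed, very large number of states, for games in which all full-support priors give the same answer. In one fixed game, the probability of reaching the correct equilibrium cannot be approximated from the prior, and the convergence time has no computable bound. These games have exact ties between route costs. In regular games, which include almost every choice of free-flow times, the rest points determine whether learning is complete from every prior. That question is then coNP-complete, and securing complete learning with a given number of sensors is $\Sigma^p_2$-complete, already on parallel edges.
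\end{abstract}

\textbf{keywords:} Routing games, Bayesian learning, Undecidability, Sensor placement.

\section{Introduction}

After a disruption, travelers often depend on a navigation service to find out which roads are worth taking. The service in turn depends on the travelers, since it receives data only from the roads that they take. A good road can therefore stay empty forever. A planner who knows the network and its possible states would like to know in advance whether this can happen, how long traffic will take to settle, and where sensors would prevent it. In this paper, we prove lower bounds for these three tasks.

We use the model of Wu and Amin (2019), recalled in Sec.~\ref{sec:model}. They show that beliefs and loads converge to a rest point, which resembles a self-confirming equilibrium (Fudenberg and Levine, 1993). They also state three sufficient conditions for complete learning, and suggest sensor placement as a remedy for incomplete learning.

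Later work has moved toward exact criteria. Wu, Amin and Ozdaglar (2022) show that distinguishable states are rejected at an asymptotically exponential rate, and characterize global stability through the set of fixed points. They assume that observations vary continuously with strategies, which fails when an edge goes out of use. Macault, Scarsini and Tomala (2022) characterize the networks on which sufficiently variable demand forces learning. Slivkins, Xu and Zuo (2025) show that the greedy algorithm succeeds in a finite structured bandit exactly when no ``decoy'' model exists. These results suggest that a finite inspection of rest points should decide complete learning in routing games. We show that no algorithm decides it.

Undecidability is known for piecewise constant and piecewise affine dynamics (Asarin, Maler and Pnueli, 1995; Blondel et al., 2001; Ben-Amram, 2013), constrained random walks (Gamarnik, 2002), and replicator dynamics (Andrade, Frongillo and Piliouras, 2022). From this literature we borrow the simulation of counter machines by linear tests, and the reduction from halting on all configurations. Undecidability is also known for planning with a changing hidden state (Madani, Hanks and Condon, 2003). In our setting the state never changes, the model is correctly specified, the dynamics always converges, and every observation carries unbounded noise.

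Our main result (Theorem~\ref{thm:main}) is that complete learning is $\Pi^0_2$-complete for affine costs with known slopes. The lower bound holds on a fixed network and does not depend on the prior. Theorem~\ref{thm:gap} rules out approximating the probability of success and computably bounding the convergence time (Sec.~\ref{sec:main}). Our approach is to make several routes exactly tied under the two states that the data do not separate. The ties are then broken by states whose probability is vanishing. The relative weights of these states depend on how often each route has been used, as in misspecified learning (Esponda, Pouzo and Yamamoto, 2021), and we use this dependence to run a program.

Finally, we show that the rest points do determine complete learning from every prior in a generic class of games, which we call regular (Proposition~\ref{prop:regular}). In this class, the question is coNP-complete and sensor placement is $\Sigma^p_2$-complete (Theorem~\ref{thm:sensors}). Outside it, adding one sensor can destroy complete learning (Sec.~\ref{sec:rest}). Sec.~\ref{sec:end} concludes.

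\section{Model}\label{sec:model}

We work in a special case of the model of Wu and Amin, so our lower bounds also apply to their general model.

\subsection{Routing Game}

A demand $D$ travels between one origin and one destination in an acyclic network with edge set $\E$. The state $s$ lies in a finite set $\St$, and edge $e$ has cost
\[
\ell^s_e(w_e)=a_ew_e+\beta^s_e,\qquad a_e>0,\quad \beta^s_e\ge0 .
\]
For a belief $\theta\in\Delta(\St)$, let $w(\theta)$ be the Wardrop equilibrium load, under which every used route has least expected cost. This load is unique, and it is continuous and piecewise affine in $\theta$ (see Griesbach et al., 2022). We write $\true$ for the true state, $w^*$ for its complete information equilibrium, and $C(w)=\sum_ew_e\ell_e^{\true}(w_e)$ for the true cost of a load $w$. Let $\delta_e^s=\beta_e^s-\beta_e^{\true}$.

\subsection{Information and Belief}

Throughout, the prior $\theta^0$ has full support. In stage $k$, travelers induce $w^k=w(\theta^{k-1})$. The information system sees the cost of each used edge plus independent standard normal noise, and computes $\theta^k$ by Bayes' rule.

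Since the used edges are determined by the past, we may draw independent standard normal variables $\xi_{e,n}$ in advance and give the $n$th observation of $e$ the noise $\xi_{e,n}$. Let $n_e(k)$ be the number of observations of $e$ up to time $k$, and let $X_e(k)=\sum_{n\le n_e(k)}\xi_{e,n}$. Then
\begin{equation}\label{eq:bayes}
\log\frac{\theta^k(s)}{\theta^k(\true)}=\log\frac{\theta^0(s)}{\theta^0(\true)}+\sum_{e\in\E}\Big(\delta_e^sX_e(k)-\tfrac12(\delta^s_e)^2n_e(k)\Big).
\end{equation}
By the strong law, each summand is eventually constant or tends to $-\infty$. This recovers the convergence theorem of Wu and Amin in the following form.
\begin{itemize}
\item[(F)] Almost surely, $\theta^k\to\bar\theta$ and $w^k\to\bar w=w(\bar\theta)$. Moreover, $\bar\theta(s)=0$ exactly when $\delta^s_e\neq0$ for some edge $e$ that is observed infinitely often.
\end{itemize}

\begin{definition}
For a given game, true state and prior, learning is \emph{complete} if $\Pr(\bar w=w^*)=1$.
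\end{definition}

\section{Undecidability of Complete Learning}\label{sec:main}

A property is $\Pi^0_2$ if it has the form $\forall i\,\exists j\,P(i,j)$ with $P$ decidable. Whether the $p$th program halts on every input is $\Pi^0_2$-complete (Rogers, 1967).

\begin{theorem}\label{thm:main}
There is a series-parallel network with $47$ edges and $12$ routes with the following property. From $p$ one can compute a game on this network, with $D=1$, integer coefficients, a number of states independent of $p$, and a distinguished state $g$, such that:
\begin{enumerate}
\item[(i)] If program $p$ halts on every input, learning is complete for every true state and every prior.
\item[(ii)] Otherwise, when $\true=g$, learning is not complete for any prior.
\end{enumerate}
Deciding complete learning, given a game and a prior with rational data and a true state, is $\Pi_2^0$-complete.
\end{theorem}

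Thus the games in which learning is complete cannot be effectively enumerated, and neither can those in which it is not. Every effective list of checkable sufficient conditions, even an infinite one, misses a game in which learning is complete for all true states and priors. The next theorem shows that the difficulty is not confined to rare or cheap failures.

\begin{theorem}\label{thm:gap}
For every $R>1$ there is one game with integer coefficients on the same network, and one true state, with the following properties. From every prior, $\bar w$ is almost surely either $w^*$ or a fixed load $\wm$ with $C(\wm)\ge R\,C(w^*)$. Moreover:
\begin{enumerate}
\item[(i)] For each $\varepsilon\in(0,1/2)$, no algorithm that is given a rational prior can distinguish $\Pr(\bar w=w^*)\ge1-\varepsilon$ from $\Pr(\bar w=w^*)\le\varepsilon$.
\item[(ii)] No computable function $\tau$ of rational priors satisfies $\Pr(\|w^k-\bar w\|_\infty\le\frac12)\ge\frac12$ for all $k\ge\tau(\theta^0)$.
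\end{enumerate}
\end{theorem}

The proof has three parts. Firstly, we describe a counter machine by linear tests on usage counts, and build a game whose belief evaluates these tests up to noise. Secondly, we show that the counts perform one step of the machine while growing by a large factor, which makes the errors summable. Finally, we show that the travelers explore forever if the machine must halt, and may stop exploring otherwise.

\subsection{Machines and Tests}

A \emph{two-counter machine} has lines $1,\dots,Q$, of which $Q$ is the halting line, and counters $c\in\mathbb Z_{\ge0}^2$. A configuration $(q,c)$ with $q<Q$ has \emph{type} $t=(q,\zeta)$, where $\zeta_j=1$ if $c_j>0$ and $\zeta_j=0$ otherwise. Each type has a next line $q_t$ and an increment $v_t\in\mathbb Z^2$ with $v_t\ge-\zeta$. The machine is \emph{mortal} if it halts from every configuration. The following lemma is a version of a standard fact (cf.\ Blondel et al., 2001; Ben-Amram, 2013).

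\begin{lemma}\label{lem:mortal}
From $p$ one can compute a two-counter machine, with $Q$ independent of $p$, that is mortal if and only if program $p$ halts on every input.
\end{lemma}
\begin{proof}
Take a universal machine $U$ with finitely many counters, add counters $x,x',f,f'$, and repeat the following round. Empty $x'$ into $x$ and $f'$ into $f$, clear the counters of $U$, and add $1$ to $f$. Add $p$ to the program counter of $U$, and move $x$ into both $x'$ and the input counter of $U$. Run $U$, moving one unit from $f$ to $f'$ before each instruction. Halt if $U$ halts, and start a new round if $f=0$.

From any configuration, this machine halts or starts a round. From then on it runs program $p$ on the fixed input $x+x'$ with growing time limits. So it is mortal exactly when program $p$ halts on every input.

Now apply the simulation of Minsky (1967), which stores all counters as exponents of primes in $c_1$. Each instruction becomes a loop that empties $c_1$ into $c_2$, followed by a loop that empties $c_2$ into $c_1$. Adding $p$ becomes multiplication by $2^p$, which needs a single increment of size $2^p$. Before each simulated instruction, halt if $c_1=0$. From any configuration the current loops terminate, after which the machine halts or simulates faithfully. Extra prime factors have no effect, so mortality is preserved.
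\end{proof}

Fix a machine. For a line $q$, define the linear bijection
\[
Z_q(u,x)=\big(u,\ x_1+x_2,\ (2q+1)x_1+2qx_2\big).
\]
Its inverse at $z=(z_0,z_1,z_2)$ is $u=z_0$, $x_1=z_2-2qz_1$, $x_2=(2q+1)z_1-z_2$. For a given $z$, at most one $q$ makes both $x_1$ and $x_2$ positive. If such a $q$ exists and $u>0$, we say that $z$ has \emph{line} $q$ and \emph{readings} $y=x/u$. We call $u$ the \emph{unit} of $z$. The counter $c_j$ will be represented by $y_j\approx c_j+1$.

For a type $t=(q,\zeta)$ and $\gamma\in\{1,\dots,5\}$, the \emph{level-$\gamma$ tests of $t$} are the following linear forms in $z=Z_q(u,x)$, for $j=1,2$:
\[
10x_j-(10-\gamma)u\ \text{ and }\ (10+\gamma)u-10x_j\quad\text{if }\zeta_j=0;\qquad 10x_j-(20-\gamma)u\quad\text{if }\zeta_j=1 .
\]
Let $\Cone_t(\gamma)$ be the set where $u$ and these tests are positive. Its elements have line $q$, with $|y_j-1|<\gamma/10$ if $\zeta_j=0$ and $y_j>2-\gamma/10$ if $\zeta_j=1$. We will often use two facts: the sets $\Cone_t(5)$ are pairwise disjoint, and raising the level by one adds $u$ to each test.

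Let $V\ge1$ be an integer bounding all $|v_{t,j}|$, and set
\[
B=(2Q+2)(2V+1),\quad L=(400B)^2,\quad K=4BL,\quad F_t\big(Z_q(u,x)\big)=L\,Z_{q_t}(u,x+uv_t).
\]
Write $|z|=z_0+z_1+z_2$. Vector inequalities are coordinatewise. On $\Cone_t(3)$ we have $y_j>0.7$, $0.4y_j\le y_j+v_{t,j}\le y_j+V$ and $2z_1\le z_2\le(2Q+1)z_1$. Hence
\begin{equation}\label{eq:F}
\min_jz_j=u,\qquad F_t(z)\ge20z,\qquad |F_t(z)|\le BL|z|\qquad\text{for } z\in\Cone_t(3).
\end{equation}

We use nine \emph{registers} $N=(N_r)$, grouped into three \emph{banks} $N^i=(N^i_0,N^i_1,N^i_2)$, with $i$ taken modulo $3$. A \emph{test} is an integer linear form in $N$, the time $k$, and one further variable $\omega$. A \emph{clause} is a list of tests. For all $i,j,t$ we define:
\begin{itemize}
\item The \emph{write clause} $(i,j,t)$ of register $N_j^{i+1}$. It consists of the level-$4$ tests of $t$ at $N^i$ and
\[
k-5K|N^{i-1}|,\qquad K|N^i|-k,\qquad F_t(N^i)_j-N^{i+1}_j .
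\]
\item The \emph{check clause} $(i,t)$. It consists of the level-$2$ tests of $t$ at $N^i$ and
\[
k-2K|N^{i-1}|,\qquad 3K|N^i|-k,\qquad |N^i|-10|N^{i-1}|,\qquad N^{l}_0-\omega\quad(l=0,1,2).
\]
\end{itemize}
We call $i$ the \emph{index} of these clauses. Write clauses copy the next configuration into the next bank during a time window. Check clauses certify that the computation is still running.

\subsection{The Game}

The network consists of a \emph{trunk} of seven edges in series, followed by twelve parallel paths. These are a \emph{main road}, a \emph{shortcut}, a \emph{probe}, and one path for each register. We call the probe and the nine register paths the \emph{side routes}.

Let $T$ be the disjoint union of the lists of tests of all clauses. The states are $g$, $b$, and the \emph{auxiliary states} $\sigma\in\{-1,1\}^T$. Unless we say otherwise, $\true=g$. State $\sigma$ \emph{satisfies} a clause if $\sigma_h=1$ for all its tests $h$. It \emph{requests} a register if it satisfies one of that register's write clauses, and it requests the probe if it satisfies no check clause. As the clauses are disjoint, every set of side routes is the set requested by some $\sigma$. The costs are as follows.

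\begin{center}
\begin{tabular}{lccccc}
 & edges & $a_e$ & $\beta_e^g$ & $\delta^b$ & $\delta^\sigma$\\ \hline
trunk & 7 & $1$ & $M$ & $0$ & see below\\
main road & 1 & $1$ & $4H-1$ & $0$ & $0$\\
shortcut & 1 & $1$ & $0$ & $8H$ & $8H$\\
probe & 2 & $100M$ & $2H$ & $(1,-1)$ & $(-1,0)$ if requested, else $(1,0)$\\
each register & 4 & $100M$ & $H$ & $0$ & see below
\end{tabular}
\end{center}

To fill in the remaining entries, number the auxiliary states $\iota(\sigma)=1,2,\dots$, and write
\[
\Lambda_\sigma(k,N,\omega)=\sum_{h\in T}\sigma_h\,h(k,N,\omega)=\alpha_\sigma k+\sum_r\alpha_{\sigma,r}N_r+\alpha'_\sigma\omega .
\]
Fix a large integer $A$. On the first trunk edge, let $\delta^\sigma=\alpha'_\sigma$. On the next two, called the \emph{label edges}, let $\delta^\sigma=(\iota(\sigma),\iota(\sigma)^2)$. On the last four, choose integers so that the seven squares sum to $A-2\alpha_\sigma$. On register $r$, choose four integers whose squares sum to $A-2\alpha_{\sigma,r}>0$. Take them all nonpositive if $\sigma$ requests $r$, and all nonnegative otherwise. For large $A$ these choices exist by Lagrange's four-square theorem.

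Let $M\ge1$ be an integer bounding the absolute values of all these entries, and let $H\ge M$ be any integer. All intercepts are then nonnegative. The equilibrium $w^*$ sends everyone over the shortcut. Let $\wm$ send everyone over the main road. This is the equilibrium of state $b$, and
\begin{equation}\label{eq:cost}
C(w^*)=7(M+1)+1,\qquad C(\wm)=7(M+1)+4H .
\end{equation}

For a belief $\theta$, let $\pi$ be the total probability of the auxiliary states. A set of auxiliary states is \emph{dominant} if its probability is at least $(1-\frac1{10M})\pi$.

\begin{lemma}\label{lem:vote}
Let $\theta$ have full support. In $w(\theta)$, the side routes carry at most $\pi/5$ in total, and the shortcut is unused if $\theta(b)\ge\theta(g)$. A side route requested by no member of a dominant set is unused. If the shortcut is unused, a side route requested by every member of a dominant set is used.
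\end{lemma}
\begin{proof}
Ignore the trunk, which all routes share. Because of the main road, the equilibrium cost is at most $4H$. The empty shortcut has expected cost $8H(1-\theta(g))$, which is at least $4H$ if $\theta(b)\ge\theta(g)$.

An empty side route $r$ has expected cost $4H+\Delta_r$, where $\Delta_r=\sum_\sigma\theta(\sigma)\sum_{e\in r}\delta^\sigma_e$. The inner sum lies in $[-4M,-1]$ if $\sigma$ requests $r$, and in $[1,4M]$ otherwise. The route has slope at least $200M$, so it carries at most $\pi/50$.

If no member of a dominant set requests $r$, then $\Delta_r\ge\pi/2$ and $r$ is unused. If all members request it, then $\Delta_r\le-\pi/2$. When the shortcut is unused, the main road carries at least $1-\pi/5$. The equilibrium cost is then at least $4H-\pi/5$, so $r$ is used.
\end{proof}

Call time $k$ \emph{exploring} if $w(\theta^k)$ uses the probe or the shortcut. The ratio $\theta(b)/\theta(g)$ changes only at such times. The label edges eliminate all auxiliary states, so (F) and Lemma~\ref{lem:vote} give, almost surely,
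\begin{equation}\label{eq:dich}
\bar w=w^*\ \text{ if infinitely many times are exploring,}\qquad \bar w=\wm\ \text{ otherwise.}
\end{equation}

It is convenient to start the bookkeeping from an \emph{origin} $(k^\circ,N^\circ)$ of integers with $0\le N^\circ_r\le k^\circ$. The prior is then the belief at time $k^\circ$. Register $r$ starts at $N_r^\circ$, and it \emph{advances} at time $k$, meaning $N_r(k+1)=N_r(k)+1$, if $w(\theta^k)$ uses its path. Thus $N_r(k)\le k$. The origin does not affect the dynamics, and it is zero unless specified.

Let $\omega(k)$ be the noise sum $X_e(k)$ of the first trunk edge, and let $\Xi(k)$ be the sum of $|X_e(k)|$ over the other $46$ edges. Tests at time $k$ are evaluated at $(k,N(k),\omega(k))$. By \eqref{eq:bayes} and the choice of squares, up to a term independent of $\sigma$,
\begin{equation}\label{eq:aux}
\log\theta^k(\sigma)=\Lambda_\sigma(k,N(k),\omega(k))+\big[\log\theta^{k^\circ}(\sigma)-\Lambda_\sigma(k^\circ,N^\circ,0)\big]+\mathrm{err}_\sigma,\qquad|\mathrm{err}_\sigma|\le M\,\Xi(k).
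\end{equation}
The \emph{mismatch} $\mu$ of the prior is the maximum minus the minimum over $\sigma$ of the bracket. Put $\Gamma=M+|T|+2$, and consider any number $\eta$ with
\begin{equation}\label{eq:tol}
\eta\ge\Gamma\,\big(1+\mu+\Xi(k)\big).
\end{equation}
A clause holds \emph{weakly} if all its tests are at least $-\eta$, and \emph{strongly} if they all exceed $\eta$.

\begin{lemma}\label{lem:rules}
Under \eqref{eq:tol}, the following hold at time $k$.
\begin{itemize}
\item[(R1)] If a register advances, one of its write clauses holds weakly.
\item[(R2)] If $k$ is not exploring and a write clause holds strongly, its register advances.
\item[(R3)] If $k$ is not exploring, some check clause holds weakly.
\item[(R4)] If $\theta^k(b)\ge\theta^k(g)$ and some check clause holds strongly, $k$ is not exploring.
\end{itemize}
\end{lemma}
\begin{proof}
If $\sigma_hh<-\eta$ for some $h$, flipping $\sigma_h$ raises $\Lambda_\sigma$ by more than $2\eta$. By \eqref{eq:aux}, such a state has $\theta^k(\sigma)\le\pi e^{-2\eta+\mu+2M\Xi(k)}\le\pi e^{-2\Gamma}$. Since $2^{|T|}e^{-2\Gamma}\le\frac1{10M}$, the remaining auxiliary states form a dominant set. Each of them satisfies all clauses that hold strongly, and only clauses that hold weakly. Now apply Lemma~\ref{lem:vote}.
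\end{proof}

\subsection{One Step of the Machine}

A \emph{tolerance from $k_0$} is a function $\eta(k)=\kappa k^{2/3}$ that satisfies \eqref{eq:tol} for all $k\ge k_0$ and has $\eta(k_0)\le k_0/100$. Then $1\le\eta(k)\le k/100$ for $k\ge k_0$. The content $z$ of a bank at time $k$ has $|z|\le3k$. Since $(12K)^{2/3}\le L/4$, it follows that
\begin{equation}\label{eq:grow}
\eta(4K|z|)\le(L/4)\,\eta(k).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\eta$ be a tolerance from $k_0$, and let banks $i-1,i,i+1$ hold $z^-,z,z^+$ at a time $k'\ge k_0$. Put $k''=4K|z|$ and $\hat\eta=\eta(k'')$. Suppose that $\frac32K|z^-|\le k'\le k''$, and that $z\in\Cone_t(3)$ has readings $y$ and unit $u\ge100\hat\eta$.
\begin{enumerate}
\item[(a)] Banks $i-1$ and $i$ are constant on $[k',k'']$.
\item[(b)] Suppose also that $k'\le4K|z^-|$, that $|z|\ge9|z^-|$, and that no time in $[k',K|z|]$ is exploring. Then bank $i+1$ has a constant value $z'$ on $[2K|z|,k'']$, with $z'\ge19z$ and $z'_0\ge Lu/2$.
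\item[(c)] If, in addition, $z^+\le z$, then $z'$ has line $q_t$ and readings $y'$ with $|y'_j-y_j-v_{t,j}|\le y_j\hat\eta/u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) As long as both banks are unchanged, (R1) lets bank $i$ advance only if $0.99k\le K|z^-|$, and bank $i-1$ only if $1.01k\ge5K|z|$. Neither inequality holds on $[k',k'']$.

(b) If a write clause $(i,j,t')$ holds weakly during $[k',k'']$, then $z\in\Cone_{t'}(5)$, so $t'=t$. Hence $N_j^{i+1}$ advances only while $k\le K|z|+\hat\eta$ and $N_j^{i+1}\le F_t(z)_j+\hat\eta$.

Conversely, the level-$4$ tests of $t$ exceed $u$. By (R2), the register advances whenever it is below $F_t(z)_j-\hat\eta$ and $5K|z^-|+\hat\eta<k<K|z|-\hat\eta$. This window contains at least $\frac49K|z|-2\hat\eta-1\ge BL|z|\ge F_t(z)_j$ integers. Therefore
\[
F_t(z)_j-\hat\eta\ \le\ z'_j\ \le\ \max\{z_j^+,\ F_t(z)_j+2\hat\eta\}.
\]
The stated bounds follow from \eqref{eq:F} and $F_t(z)_0=Lu$.

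(c) Now $\|z'-F_t(z)\|_\infty\le2\hat\eta$. So $Z_{q_t}^{-1}(z')$ has coordinates $Lu+d_0$ and $Lu(y_j+v_{t,j})+d_j$, where $|d_0|\le2\hat\eta$ and $|d_j|\le2(2Q+2)\hat\eta$. Their ratios $y_j'$ satisfy
\[
|y'_j-y_j-v_{t,j}|=\frac{|d_j-(y_j+v_{t,j})d_0|}{z'_0}\le\frac{4(B+y_j)\hat\eta}{Lu}\le\frac{y_j\hat\eta}{u}.
\]
In particular $y'_j\ge0.39y_j>0$, so $z'$ has line $q_t$.
\end{proof}

\subsection{Long-Run Behavior}

In the next two proofs, bank $0$ holds a vector $z^0$ at a time $k_0$, and we define recursively
\[
k_{n+1}=4K|z^n|,\qquad z^{n+1}=N^{n+1}(k_{n+1}),\qquad u_n=z^n_0,\qquad\eta_n=\eta(k_{n+1}),\qquad\rho_n=\eta_n/u_n .
\]
We write $y^n$ for the readings of $z^n$. By \eqref{eq:grow}, $\eta_{n+1}\le(L/4)\eta_n$.

For an arbitrary prior, we have no control over the start of the computation. In particular, the units could remain smaller than the noise. The variable $\omega$ is there to exclude this.

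\begin{lemma}\label{lem:sound}
If the machine is mortal, then for every prior, almost surely infinitely many times are exploring.
\end{lemma}
\begin{proof}
\emph{Choice of a starting time.} Let $\Xi^*(k)\ge\Xi(k)$ be the sum of $\max_{n\le k}|\xi_{e,1}+\dots+\xi_{e,n}|$ over all edges except the first trunk edge. Put
\[
Y_m=\sup_{k\ge m}\,(m/k)^{2/3}\,\Gamma\,\big(1+\mu+\Xi^*(k)\big).
\]
Doob's inequality gives $\mathbb E\,\Xi^*(k)\le92\sqrt k$. Summing over the blocks $2^im\le k<2^{i+1}m$ gives $\mathbb EY_m=O(\sqrt m)$.

The process $\omega$ is a Gaussian random walk independent of $(Y_m)$. Almost surely there are increasing times $m_j$, depending only on $\omega$, with $\omega(m_j)\ge2^j\sqrt{m_j}$. Given $\omega$, the series $\sum_jY_{m_j}/\omega(m_j)$ has finite expectation. Hence, almost surely, $\omega(m)\ge101L^2Y_m$ for infinitely many $m$.

Take such a path, and suppose that it has only finitely many exploring times. We construct an infinite computation of the machine. Choose $k_0$ after the last exploring time with $\omega(k_0)\ge101L^2Y_{k_0}$, and set $\eta(k)=Y_{k_0}(k/k_0)^{2/3}$. Then \eqref{eq:tol} holds for $k\ge k_0$.

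By (R3), a check clause holds weakly at $k_0$. Renumber the banks cyclically so that its index is $0$, and let $z^{-1},z^0$ be the contents of banks $-1,0$. The tests $N_0^l-\omega$ show that all three units are at least $100L^2\eta(k_0)$. Units are at most $k_0$, so $\eta$ is a tolerance. By \eqref{eq:grow}, $\rho_0\le1/100$.

\emph{Induction.} We claim that at time $k_n$, banks $n-1$ and $n$ hold $z^{n-1}$ and $z^n$, some check clause $(n,t_n)$ holds weakly, and $\rho_n\le1/100$. This is true for $n=0$. If it is true for $n$, the tests of the clause give
\[
\tfrac32K|z^{n-1}|\le k_n<k_{n+1},\qquad z^n\in\Cone_{t_n}(3),\qquad|z^n|\ge9|z^{n-1}|.
\]
So Lemma~\ref{lem:step}(a) applies. At time $k=k_{n+1}$, the test $3K|N^i|-k$ is at most $-k/4$ for $i=n-1,n$. The check clause supplied by (R3) therefore has index $n+1$.

For $n=0$, we have $u_1\ge100L^2\eta(k_0)\ge100\eta_1$. For $n\ge1$, Lemma~\ref{lem:step}(b) gives $z^{n+1}\ge z^n$ and $\rho_{n+1}\le\rho_n/2$. This proves the claim.

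\emph{Decoding.} For $n\ge3$, bank $n+1$ holds $z^{n-2}\le z^n$ at time $k_n$. By Lemma~\ref{lem:step}(c), the line of $t_{n+1}$ is $q_{t_n}$, and $|y_j^{n+1}-y_j^n-v_{t_n,j}|\le\rho_ny_j^n$. Since $\rho_n$ decays geometrically, $y_j^n=O(n)$, and these errors are summable.

Choose $m\ge3$ so that the errors from $m$ on sum to less than $0.1$. Let $c_j^m$ be a nearest integer to $y_j^m-1$, and put $c^{n+1}=c^n+v_{t_n}$. Then $|y^n_j-1-c_j^n|<0.6$ for all $n\ge m$. If $t_n$ has $\zeta_j=0$, then $|y^n_j-1|<0.3$, so $c^n_j=0$. If it has $\zeta_j=1$, then $y_j^n>1.7$, so $c_j^n\ge1$. Thus the lines of the $t_n$ and the counters $c^n$ form an infinite computation, contradicting mortality.
\end{proof}

For the converse, take a configuration $(q,c)$ with $q<Q$ and an integer $u^\circ\ge2$. Put $z=u^\circ Z_q(1,c+(1,1))$. The \emph{origin of $(q,c)$ at scale $u^\circ$} has $k^\circ=4K|z|$, with $20z$ in bank $0$ and $z$ in the other two banks.

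\begin{lemma}\label{lem:run}
Given $(q,c)$ and rationals $\mu_0,\varepsilon>0$, one can compute a scale $u^\circ$ with the following property. Suppose that the prior gives $b$ at least the probability of $g$, and has mismatch at most $\mu_0$ for this origin. Then, with probability at least $1-\varepsilon$:
\begin{itemize}
\item if the machine never halts from $(q,c)$, no time is exploring;
\item if it halts after $n$ steps, the first $n$ times are not exploring, and all sufficiently late times are.
\end{itemize}
\end{lemma}
\begin{proof}
We work on the event that $|\xi_{e,1}+\dots+\xi_{e,n}|\le(k^\circ+n)^{2/3}$ for all $e$ and $n$. Its complement has probability at most $94\sum_{k>k^\circ}\exp(-k^{1/3}/2)$. On this event, $\eta(k)=\Gamma(47+\mu_0)k^{2/3}$ satisfies \eqref{eq:tol}, and $|\omega(k)|\le\eta(k)$.

Put $k_0=k^\circ$, $z^{-2}=z^{-1}=z$ and $z^0=20z$. Since $\eta_0$ is proportional to $(u^\circ)^{2/3}$, we can compute $u^\circ$ such that the probability above is at most $\varepsilon$ and
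\[
\eta_0/u^\circ\le1/\big(100L^2(1+c_1+c_2)\big).
\]
In particular, $\eta$ is a tolerance from $k_0$.

Let $(q^n,c^n)$ be the computation of the machine. We prove the following by induction, as long as $q^n\ne Q$. No time before $k_n$ is exploring. At time $k_n$, banks $n-2,n-1,n$ hold $z^{n-2},z^{n-1},z^n$, with $z^{n-2}\le z^{n-1}\le z^n/19$. We have $u_m\ge(L/2)^mu^\circ$ for $-2\le m\le n$. The vector $z^n$ has line $q^n$, and
\begin{equation}\label{eq:err}
|y^n_j-1-c^n_j|\le\frac{\eta_0}{u^\circ}\sum_{m=0}^{n-1}2^{-m}(c_j+2+Vm)<0.1 .
\end{equation}
The last inequality holds for every $n$ by the choice of $u^\circ$, and the case $n=0$ is immediate.

Assume the statement for $n$, and let $t_n$ be the type of $(q^n,c^n)$. Then $z^n\in\Cone_{t_n}(1)$. Since $\eta_n\le(L/4)^n\eta_0$, we have $\rho_n\le2^{-n}\eta_0/u^\circ$, and all three units are at least $u_{n-2}\ge100\eta_n$. By Lemma~\ref{lem:step}(a), banks $n-1$ and $n$ are constant on $[k_n,k_{n+1}]$.

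Every test of the check clause $(n,t_n)$ is therefore at least $u_{n-2}-\eta_n>\eta_n$ on $[k_n,\frac52K|z^n|]$. Applying (R4) at these times in turn shows that none is exploring. Hence parts (b) and (c) of Lemma~\ref{lem:step} apply, and they give the required properties of $z^{n+1}$, including \eqref{eq:err}.

If $q^{n+1}\ne Q$, the tests of the check clause $(n+1,t_{n+1})$ obey the same lower bound on $[\frac52K|z^n|,k_{n+1}]$. By (R4), these times are not exploring either. This completes the induction.

Suppose instead that $q^{n+1}=Q$. At least $n+1$ initial times were not exploring. Consider the first time $k\ge k_{n+1}$, if any, at which a register advances. The write clause supplied by (R1) has $0.99k\le K|N^i|$. So its index is $n+1$, and $\eta(k)\le\eta_{n+1}<u_{n+1}$. Then $z^{n+1}\in\Cone_t(5)$ for some type $t$, which is impossible because $z^{n+1}$ has line $Q$. Thus the registers never advance again. For large $k$, the test $3K|N^i|-k$ is below $-\eta(k)$ for all $i$, and $k$ is exploring by (R3).
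\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the construction to the machine of Lemma~\ref{lem:mortal}. The number of states is $2+2^{|T|}$, and $|T|$ depends only on $Q$.

(i) For $\true=g$, use Lemma~\ref{lem:sound} and \eqref{eq:dich}. If the true state is auxiliary, the label edges identify it. If it is $b$, the label edges eliminate all auxiliary states. Then either $g$ is also eliminated, or only finitely many times are exploring. In both cases $\bar w=\wm$, the equilibrium of $b$.

(ii) Fix a prior and a configuration from which the machine never halts. We show that, with positive probability, the noise leads the belief to one covered by Lemma~\ref{lem:run}.

The noise sums $(X',X'')$ of the label edges contribute $\iota X'+\iota^2X''$ to the log-weight of the state numbered $\iota$. At $(X',X'')=\lambda(2\iota_0,-1)$, this equals $\lambda(\iota_0^2-(\iota-\iota_0)^2)$. Taking $\lambda$ large shows the following. Given the past and all other noise of the current stage, any prescribed auxiliary state becomes dominant by itself with positive probability. The label noise does not affect $\theta(b)/\theta(g)$.

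In stage $1$, prescribe a state that requests the probe. Stage $2$ then uses the probe or the shortcut, so its noise gives $\theta^2(b)\ge\theta^2(g)$ with positive probability. In stage $2$, also prescribe a state that requests nothing. Choose an integer $x\ge1$ such that these events and $\max_e|X_e(2)|\le x$ together have positive probability. Let $\mu$ be the mismatch of the prior for the zero origin. Take the origin $(k^\circ,N^\circ)$ given by Lemma~\ref{lem:run} for $\varepsilon=1/2$ and a rational $\mu_0\ge\mu+94Mx$.

We have $N_r(3)\le2\le N_r^\circ\le k^\circ-3$. By Lemma~\ref{lem:vote}, we can prescribe states in stages $3,\dots,k^\circ-1$ so that the probe and the shortcut stay unused and $N(k^\circ)=N^\circ$. In stages $3,\dots,k^\circ$, we also require the noise sum of each used edge other than the label edges to land in $[-1,1]$. In stage $k^\circ$, we require this of the label edges too. These finitely many requirements hold with positive probability.

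On this event all $|X_e(k^\circ)|\le x$. By \eqref{eq:aux}, the belief $\theta^{k^\circ}$ has mismatch at most $\mu_0$ for the origin $(k^\circ,N^\circ)$. The beliefs form a time-homogeneous Markov chain, so Lemma~\ref{lem:run} and \eqref{eq:dich} give $\Pr(\bar w=\wm)>0$.

\emph{Membership in $\Pi^0_2$.} Consider any game and prior with rational data. By (F) and bounded convergence, learning is complete if and only if
\[
\forall j\ \exists k\ge j:\quad\mathbb E\|w^k-w^*\|_\infty<1/j .
\]
It suffices to compute this expectation to any given accuracy. The equilibrium conditions are a Boolean combination of rational linear inequalities in $\theta$ and the route flows. So we can compute the piecewise affine map $w(\cdot)$, together with finitely many rational forms $\sum_sf_s\theta(s)$ whose signs determine the used edges.

Fix the counts $n_e$, and group the states by the restriction of $\delta^s$ to the edges with $n_e>0$. By \eqref{eq:bayes}, each form at the current belief has the sign of a combination of distinct exponential functions of $(X_e)$, one for each group. This combination vanishes identically if $\sum f_s\theta^0(s)=0$ within every group, which is decidable. Otherwise it is almost surely nonzero, and a finite approximation of the noise reveals its sign.

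Thus, for almost every value of the finitely many noise variables involved, $w^k$ can be computed to a given accuracy from a rational box containing that value. We enumerate such boxes until they cover nearly all of the Gaussian measure. As loads are bounded, this approximates the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix a two-counter machine for which halting from a given configuration is undecidable (Minsky, 1967). Build its game with $H$ large. The first assertion follows from \eqref{eq:cost} and \eqref{eq:dich}.

For (i), we may take $\varepsilon$ rational. Given a configuration, compute its origin from Lemma~\ref{lem:run} with $\mu_0=1$. Give $g$ probability $1/4$ and $b$ probability $1/2$. Divide the rest among the auxiliary states in rational proportions close enough to $\exp\Lambda_\sigma(k^\circ,N^\circ,0)$ that the mismatch is at most $1$. Then $\Pr(\bar w=w^*)$ is at least $1-\varepsilon$ if the machine halts, and at most $\varepsilon$ otherwise.

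For (ii), take $\varepsilon=1/4$. If the machine halts after $n$ steps, then with probability at least $3/4$ the shortcut is empty in the $n$th stage and has load $1$ in the limit. Hence $n<\tau(\theta^0)$, and a computable $\tau$ would decide halting.
\end{proof}

\section{Rest Points Analysis}\label{sec:rest}

In this section, we show that rest points decide complete learning in generic games. We then find the complexity of the resulting test and of sensor placement, and give a small example. The true state is fixed throughout. An edge with a \emph{sensor} is observed in every stage, even when it is empty. Both \eqref{eq:bayes} and (F) remain valid with sensors.

\subsection{Regular Games}

\begin{definition}
A belief $\theta$ is a \emph{trap} if $\theta(\true)>0$, $w(\theta)\neq w^*$, and all states in its support agree with $\true$ on the edges used by $w(\theta)$. It \emph{survives} a set of sensors if these states also agree with $\true$ on the sensor edges. It is \emph{strict} if every route containing an unused edge has expected cost above the equilibrium cost. A game is \emph{regular} if the support of every trap contains the support of a strict trap.
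\end{definition}

Traps play the role of the decoys of Slivkins, Xu and Zuo (2025). The martingale step below follows the local stability argument of Wu, Amin and Ozdaglar (2022).

\begin{proposition}\label{prop:regular}
In a regular game with any set of sensors, learning is complete for every prior if and only if no trap survives. Moreover, given any game, adding $x_e$ to $\beta_e^s$ for all $e$ and $s$ yields a regular game for almost every $x\in\mathbb R_{\ge0}^{\E}$.
\end{proposition}
\begin{proof}
If $\bar w\ne w^*$, then $\bar\theta$ is almost surely a surviving trap by (F). Conversely, if a trap survives, so does a strict trap $\theta$. On a small closed neighborhood of $\theta$, the equilibrium differs from $w^*$ and uses no new edges. Choose a prior with the same ratios $\theta(s)/\theta(\true)$ on the support of $\theta$, and with the remaining ratios summing to a small $\epsilon$. The former ratios are constant while the belief is in the neighborhood. The sum of the latter is a nonnegative martingale, so it stays below $2\epsilon$ with probability at least $1/2$. On that event the belief never leaves the neighborhood.

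For the second claim, fix $U\subsetneq\E$ and a set $\St'\ni\true$ of states that agree on $U$. (No trap uses all edges.) Let $P$ be the set of $x$ for which some belief with support $\St'$ has an equilibrium using exactly $U$. Let $P'$ be the subset for which this belief can be chosen to make all routes leaving $U$ strictly more costly. Both sets are semialgebraic.

Adding any positive constant to the coordinates outside $U$ maps $P$ into $P'$. So $P\setminus P'$ meets each line in that direction at most once, and it is null. For fixed $x$, all the beliefs in question induce the same load, namely the true equilibrium on $U$. Hence, outside finitely many null sets, every trap has the same support as a strict trap.
\end{proof}

\subsection{Complete Learning and Sensor Placement}

\begin{theorem}\label{thm:sensors}
Consider games with rational data and explicitly listed states that are promised to be regular.
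\begin{enumerate}
\item[(i)] Deciding whether learning is complete for every prior is coNP-complete.
\item[(ii)] Given also $\nu$, deciding whether some set of at most $\nu$ sensors makes learning complete for every prior is $\Sigma^p_2$-complete.
\end{enumerate}
Both lower bounds hold on networks of parallel edges.
\end{theorem}
\begin{proof}
Once the used edges are fixed, the equilibrium conditions are linear in the belief, the loads and the node potentials. A surviving trap therefore has a certificate of polynomial size, and Proposition~\ref{prop:regular} gives both upper bounds.

For hardness, take a CNF formula with $n\ge2$ variables, of which the first $\nu$ are called \emph{outer}. It is $\Sigma_2^p$-complete to decide whether some assignment of the outer variables has no satisfying extension (Stockmeyer, 1976). For $\nu=0$ this is coNP-complete. Add the clause $x\vee\neg x$ for every variable $x$, and index the resulting $m$ clauses cyclically.

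Put $D=2n(n-1)$, $A_1=4mn$ and $A_2=2nm^2A_1$. All edges are parallel with slope $1$, and their true intercepts are:
\begin{itemize}
\item $A_2$ on an edge $e_l$ for each literal $l$;
\item $A_2+2n-1$ on an edge $f_j$ for each clause $j$;
\item $A_2+2n+D$ on an edge $d_l$ for each outer literal $l$.
\end{itemize}
For each literal $l$ of clause $j$, a state $s_{l,j}$ adds $A_1$ to $e_l$, adds $A_2$ to $f_j$, subtracts $A_2$ from $f_{j+1}$, and adds $1$ to $d_l$ if $l$ is outer. For each outer literal $l$, a state $o_l$ adds $A_1$ to $e_l$ and adds $1$ to both $d_l$ and $d_{\neg l}$.

Write the equilibrium cost as $A_2+\lambda$. Under every belief, the expected intercepts of the $f_j$ average to $A_2+2n-1$. So $\lambda\le2n-1+D$, and no $d_l$ is ever used. The load $w^*$ uses exactly the edges $e_l$.

There are two kinds of strict traps. The first puts probability $1/2$ on each of $\true$ and $o_l$, and leaves $e_l$ unused. The second takes a satisfying assignment and a true literal $l_j$ in each clause $j$. It puts $1/2$ on $\true$ and $1/(2m)$ on each $s_{l_j,j}$, and leaves the $n$ edges of true literals unused. In both cases $\lambda\le2n-2$, while every unused edge has expected intercept at least $A_2+2n-1$.

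We claim that the support of any trap $\theta$ contains the support of one of these. We may assume that it contains no $o_l$. Let $\theta_j=\sum_l\theta(s_{l,j})$. Used edges have their true costs, so $\lambda\ge n-1\ge1$. Some $e_l$ is unused, since otherwise $\theta(\true)=1$. Hence $A_1\sum_j\theta_j\ge1$, and some $\theta_j\ge1/(mA_1)$. Whenever $\theta_j>0$, the edge $f_{j+1}$ is unused, so
\[
2n-1+A_2(\theta_{j+1}-\theta_j)\ge\lambda,\qquad\text{which gives}\qquad\theta_{j+1}>\theta_j-\frac1{m^2A_1}.
\]
Going around the cycle, all $\theta_j$ are positive and all $f_j$ are unused. Averaging over $j$ gives $\lambda\le2n-1$, so at most $n$ literal edges are unused. On the other hand, every clause $j$ has a literal $l$ with $\theta(s_{l,j})>0$, and its edge $e_l$ is unused. Because of the added clauses, the unused literals form an assignment, and it satisfies the formula. This proves the claim, and the game is regular.

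The traps of the first kind for an outer variable $x$ require a sensor on one of $e_x,e_{\neg x},d_x,d_{\neg x}$. A single sensor removes both of them only if it is on $d_x$ or $d_{\neg x}$. So a successful set of at most $\nu$ sensors consists of one edge $d_l$ for each outer variable. Declare these literals $l$ false. A trap of the second kind then survives exactly when its assignment extends this one. Thus $\nu$ sensors suffice if and only if some outer assignment has no satisfying extension.
\end{proof}

\subsection{Example and Discussion}

By Proposition~\ref{prop:regular}, in a regular game, additional sensors preserve complete learning from every prior. The following example shows that this fails in general. It also illustrates the mechanism of Sec.~\ref{sec:main} on a small scale. Let $D=1$ and $\true=g$. One trunk edge is followed by four parallel paths. All slopes are $1$, and the intercepts are:

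\begin{center}
\begin{tabular}{lccccc}
state & trunk & main road & shortcut & probe (two edges) & detour\\ \hline
$g$ & 0 & 3 & 0 & $(2,2)$ & 5\\
$b$ & 0 & 3 & 8 & $(3,1)$ & 5\\
$s_+$ & 1 & 3 & 8 & $(1,2)$ & 7\\
$s_-$ & 2 & 3 & 8 & $(3,2)$ & 5
\end{tabular}
\end{center}

The detour is never used. When the shortcut is unused, the probe is used exactly when $\theta(s_+)>\theta(s_-)$. Without sensors, \eqref{eq:bayes} gives $\log(\theta^k(s_+)/\theta^k(s_-))=\frac32k+o(k)$. So the probe or the shortcut is used at all late times, and learning is complete for every prior.

Now place a sensor on the detour, and let $\theta^0(b)\ge\theta^0(g)$. Until the probe is used, the same log-ratio is a Gaussian random walk with drift $-\frac12$. If $\theta^0(s_+)/\theta^0(s_-)$ is small enough, the walk stays negative with probability at least $1-\varepsilon$, and everyone takes the main road forever. One sensor thus lowers $\Pr(\bar w=w^*)$ from $1$ to at most $\varepsilon$. The surviving traps are the same in both cases: they are the beliefs on $\{g,b\}$ with $0<\theta(g)\le\frac12$. The sensor changes only which of two false states is rejected faster.

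\section{Concluding Remarks}\label{sec:end}

We have determined the complexity of complete learning for affine costs with known slopes and independent Gaussian noise. It is $\Pi^0_2$-complete in general. For regular games, complete learning from every prior is coNP-complete, and securing it with a given number of sensors is $\Sigma_2^p$-complete. Consequently, the convergence theorem of Wu and Amin admits no computable rate, and their conditions for complete learning admit no checkable extension that is both necessary and sufficient.

Our undecidable instances use twelve routes and a very large number of states, and we have not tried to minimize either. We do not know whether complete learning is decidable on the three-edge network of Wu and Amin when the finite set of states is arbitrary. Another open question is whether Theorem~\ref{thm:sensors} still holds when the state space is a product over the edges.

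\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

G.~Andrade, R.~Frongillo and G.~Piliouras (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

E.~Asarin, O.~Maler and A.~Pnueli (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoretical Computer Science} 138.

A.~Ben-Amram (2013). Mortality of iterated piecewise affine functions over the integers: decidability and complexity. \emph{STACS}.

V.~Blondel, O.~Bournez, P.~Koiran, C.~Papadimitriou and J.~Tsitsiklis (2001). Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoretical Computer Science} 255.

I.~Esponda, D.~Pouzo and Y.~Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory} 195.

D.~Fudenberg and D.~Levine (1993). Self-confirming equilibrium. \emph{Econometrica} 61.

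D.~Gamarnik (2002). On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research} 27.

S.~Griesbach, M.~Hoefer, M.~Klimm and T.~Koglin (2022). Public signals in network congestion games. arXiv:2205.09823.

E.~Macault, M.~Scarsini and T.~Tomala (2022). Social learning in nonatomic routing games. \emph{Games and Economic Behavior} 132.

O.~Madani, S.~Hanks and A.~Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147.

M.~Minsky (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

H.~Rogers (1967). \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

A.~Slivkins, Y.~Xu and S.~Zuo (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

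L.~Stockmeyer (1976). The polynomial-time hierarchy. \emph{Theoretical Computer Science} 3.

M.~Wu and S.~Amin (2019). Learning an unknown network state in routing games. arXiv:1905.04433.

M.~Wu, S.~Amin and A.~Ozdaglar (2022). Convergence and stability of coupled belief--strategy learning dynamics in continuous games. arXiv:2206.05637.

\endgroup
\end{document}
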